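# Limits of Lightweight Control Variates for Finite Sums with Infinite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is trained on randomly perturbed data, the means of the perturbed samples are often known. The SSAG and S-SAGA algorithms of Zheng and Kwok exploit these means through scalar control variates. A matrix control variate can remove much more variance, but is expensive to store. In this paper, we determine how far the scalar constants can be improved. We construct least-squares problems with $n$ samples and $d$ features on which matrices reduce the variance by a factor of order $d$. On these problems, an unbiased gradient estimator cannot improve on SSAG by any constant factor unless it keeps $\Omega(nd^2)$ memory or perturbs the same sample $\Omega(d)$ times in one iteration. Both thresholds are tight. We then show that repeated perturbations allow the matrices to be learned without being stored. The resulting algorithm uses $O(d)$ memory and competes with every matrix control variate. Its variance term is dimension-free and minimax optimal among all algorithms that know only the means.

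## 1 Introduction

Data augmentation replaces each training sample by a distribution. For the linear model, training then takes the form

$$\min_{\theta\in\mathbb R^d}F(\theta)\equiv\frac1n\sum_{i=1}^n\mathbf E[\phi_i(\hat x_i^T\theta)]+g(\theta),\tag{1}$$

where $\hat x_i$ is a random perturbation of sample $i$, $\phi_i$ is its loss, and $g$ is a regularizer. When $F$ is strongly convex, the error of stochastic gradient descent (SGD) after $T$ draws is $O(1/T)$, with a constant proportional to the gradient variance.

Several methods reduce this constant. S-MISO (Bietti & Mairal, 2017) removes the variance caused by choosing a sample, at the cost of $O(nd)$ space. Zheng & Kwok (2018) observed that the stochastic gradient of the loss is a multiple of $\hat x_i$, whose mean $\bar x_i$ is usually available. Their SSAG subtracts one common multiple of $\hat x_i$ and adds back its mean. Their S-SAGA uses a separate multiple for each sample.

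However, the same information allows one to subtract $A_i(\hat x_i-\bar x_i)$ for any matrix $A_i$. Scalars are used because they are cheap. It is thus natural to ask whether they are the best choice available to a lightweight algorithm.

In this paper, we answer this question with three results.

1. With $o(nd^2)$ memory and $o(d)$ perturbations of any one sample per iteration, scalars are optimal in the worst case among unbiased estimators. The variance constant of SSAG is optimal up to a factor $1+o(1)$, and that of S-SAGA up to $2+o(1)$ (Theorem 1).
2. Without the restriction on repeated perturbations, $O(d)$ memory suffices to compete with the best matrices (Theorem 2). The reason is an exact identity: a simple reweighting of the gradients returns the same vector as a $d\times d$ online regression run on the draws in reverse order.
3. The resulting variance term is optimal in the worst case, even for biased algorithms with unlimited memory (Theorem 3).

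**Notations.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For a random vector, $\mathrm{Var}[v]=\mathbf E\|v-\mathbf Ev\|^2$. The minimizer of $F$ is $\theta_*$, and $\Delta(\theta)=F(\theta)-F(\theta_*)$. We write $e=(1,0,\dots,0)$ in any dimension.

## 2 Related Work

### 2.1 Learning with Noise of Known Mean

An algorithm knows $g$, the losses $\phi_i$ and the means $\bar x_i=\mathbf E[\hat x_i]$. It accesses the noise distributions only through independent draws. For dropout and zero-mean additive noise, $\bar x_i$ is the original sample. As in Zheng & Kwok (2018), storage of the data is not counted as memory.

**Assumption 1.** Each $\phi_i$ is convex and $\ell$-smooth, $g$ is convex and $L_g$-smooth, and $F$ is $\mu$-strongly convex. Almost surely, $\|\hat x_i\|\le R$ and $\|\hat x_i-\bar x_i\|\le\delta$.

Thus $f_i(\theta;\hat x_i)\equiv\phi_i(\hat x_i^T\theta)+g(\theta)$ is $L$-smooth with $L=\ell R^2+L_g$. Let $\kappa=L/\mu$.

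### 2.2 Control Variates

Let $u_i=\phi_i'(\hat x_i^T\theta_*)$ and $\bar a_i=\mathbf E[u_i]$, and let $u_i'$ be an independent copy of $u_i$. The variance constants of SSAG and S-SAGA are

$$\sigma_a^2=\min_a\frac1n\sum_i\mathbf E[(u_i-a)^2\|\hat x_i\|^2],\qquad \sigma_c^2=\frac1n\sum_i\mathbf E[(u_i-u_i')^2\|\hat x_i\|^2].$$

Zheng and Kwok bound these quantities along the whole trajectory, while we only need them at $\theta_*$. S-MISO has the constant $\sigma_m^2=\frac2n\sum_i\mathrm{Var}[u_i\hat x_i]$. Kulunchakov & Mairal (2020) obtain a constant of this type in $O(n+d)$ space by storing random seeds.

For matrices $B=(B_1,\dots,B_n)$, define

$$\sigma_B^2=\frac1n\sum_i\mathrm{Var}[(u_i-\bar a_i)\hat x_i-B_i\hat x_i],\qquad D_B^2=\sigma_c^2+\frac{\delta^2}n\sum_i\|B_i\|_F^2.\tag{2}$$

The first is the variance left by the control variates $A_i=\bar a_iI+B_i$. The second will be the cost of learning them. Note that $\min_B\sigma_B^2$ is at most each of $\sigma_a^2$, $\sigma_c^2$ and $\sigma_m^2$.

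Matrix control variates for SGD appear in Wang et al. (2013), who pass to diagonal or scalar coefficients to save computation. Si et al. (2020) fit control variates by SGD, and Nobile et al. (2025) fit them to stored gradients. The asymptotic value of known moments is classical (Imbens & Lancaster, 1994), and Chen et al. (2025) reach the efficient variance for moment models by a second-order refinement.

It is also classical that regression control variates amount to reweighting the draws (Deville & Särndal, 1992; Glynn & Szechtman, 2002; Portier & Segers, 2019). Those weights solve a linear system involving the whole batch, and generally introduce bias. Ours are computed online and are exactly unbiased. Memory lower bounds for regression and convex optimization (Sharan et al., 2019; Marsden et al., 2022) concern high-accuracy solutions of noiseless problems, and do not address the variance constant.

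## 3 Beyond Scalar Control Variates

All proofs are in the appendix.

### 3.1 A Memory Barrier

Let $d=2k+1$ and $\mu=1+1/(2k)$. Split vectors into blocks numbered $0,1,2$, of sizes $1,k,k$. Given orthogonal $k\times k$ matrices $O=(O_1,\dots,O_n)$, set

$$\hat x_i=\frac1{\sqrt2}\left(\frac{\tau\tau'}{\sqrt k},\ \tau q,\ \tau'O_iq\right),\tag{3}$$

where $\tau,\tau'$ are uniform signs and $q$ is uniform on the unit sphere, all independent. Take

$$\phi_i(t)=\tfrac12(t-y_i)^2,\qquad \theta_*=(\sqrt{2k},e,0),\qquad g(\theta)=\tfrac12\|\theta\|^2-\mu\theta_*^T\theta,$$

with arbitrary fixed labels $y_i$. Since $\bar x_i=0$ and $\mathbf E[\hat x_i\hat x_i^T]=I/(2k)$, we have $\Delta(\theta)=\frac\mu2\|\theta-\theta_*\|^2$. Moreover, $R^2=\delta^2=\mu$ and $\kappa\le2$.

Here $u_i-\bar a_i=\tau\tau'+\tau q_1/\sqrt2$. Hence $\sigma_c^2=2\mu^2$, and $\sigma_a^2=\mu^2$ when the labels are equal. On the other hand, $\tau\tau'\hat x_i$ equals a constant plus $B_i\hat x_i$, where $B_i$ has $O_i^T$ in block $(1,2)$, $O_i$ in block $(2,1)$, and zeros elsewhere. Thus,

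$$\sigma_B^2\le\frac{\mu}{d-1},\qquad D_B^2=O(d).\tag{4}$$

Almost all the variance is removable. We ask which estimators can remove it.

**Definition 1.** An *$(S,m,b)$-estimator* for these losses has a state $(s,\rho)\in\{0,1\}^S\times\mathbb R^S$, which determines the current point $\theta$.

- It draws a random list of indices, whose law depends only on $s$. Each index occurs at most $m$ times, and $b/n$ times in expectation.
- It receives an independent perturbation for each entry and returns a vector $v$.
- Both $\theta$ and $v$ are affine in $\rho$. Their dependence on $s$, and that of $v$ on the list and the draws, can be any measurable function.
- $\mathbf E[v]=\nabla F(\theta)$ for every state and all zero-mean noise distributions on the ball of radius $R$.

The real part of the state holds quantities such as $\theta$ and the scalar coefficients exactly. The definition therefore covers SGD, SSAG, S-SAGA and SAGA-type gradient tables, as well as their mini-batch versions. For a finite-precision state, the affine condition is vacuous. Computation and working memory within an iteration are unrestricted.

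The following Theorem shows that such an estimator needs either a large state or many repeated perturbations. Let $\alpha(\theta)=e^T\theta/\sqrt{2k}$, so that $\alpha(\theta_*)=1$.

**Theorem 1.** *Let $S\ge1$, $1\le m\le k/2$, and*

$$\gamma=1-\frac mk-\frac{34S}{nk^2}.$$

*(i) For every $(S,m,b)$-estimator, there is an instance (3) on which, in every state,*

$$\mathbf E\|v-\nabla F(\theta)\|^2\ge\gamma\,\alpha(\theta)^2/b.$$

*(ii) Let $\theta_0=(\sqrt{2k},0,0)$ and $\theta_t=\theta_0-\sum_{j\le t}\eta_{tj}v_j$, with deterministic scalars $\eta_{tj}$. Suppose that $v_t$ is square-integrable and is returned at $\theta_{t-1}$ by an $(S,m,b_t)$-estimator, whose state is any function of the past. For every $K$, there is an instance (3) on which, with $T=\sum_{t\le K}b_t$,*

$$\mathbf E[\Delta(\theta_K)]\ge\frac{\gamma}{2\mu(T+1)}.$$

Part (ii) includes arbitrary stepsize schedules, momentum and iterate averaging. When $S=o(nd^2)$ and $m=o(d)$, both $\gamma$ and $\mu$ tend to one. The lower bound on the variance per draw then approaches $\sigma_c^2/2$, which equals $\sigma_a^2$ for equal labels.

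The memory threshold is tight, since storing the $B_i$'s reduces the variance to that in (4). We next show that the threshold on $m$ is tight as well, even with $O(d)$ working memory.

### 3.2 Calibrated Sample-Average Gradient (CSAG)

Fix a sample $i$, and let $z=(1,(\hat x_i-\bar x_i)/\delta)$. Its mean $e$ is known, and $\|z\|^2\le2$. Algorithm 1 keeps one vector $r$, which records how far the weighted sum of the $z$'s is from its target. A draw that would increase this discrepancy receives a smaller weight.

---

**Algorithm 1** Calibrated gradient of sample $i$.

1. **Input:** $\theta$, batch size $m$, and $\beta\in(0,1/4]$.
2. $a\leftarrow$ average of $\phi_i'(\hat x_i^T\theta)$ over $\lceil\beta m\rceil$ preliminary draws; $r_0\leftarrow0$.
3. **for** $j=1,\dots,m$ **do**
   - draw a fresh perturbation $\hat x$ of sample $i$
   - $z_j\leftarrow(1,(\hat x-\bar x_i)/\delta)$ and $h_j\leftarrow(\phi_i'(\hat x^T\theta)-a)\hat x$
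   - $w_j\leftarrow1-\beta z_j^Tr_{j-1}$
   - $r_j\leftarrow r_{j-1}+w_jz_j-e$
4. **Output:** $G_i=a\bar x_i+\frac1m\sum_jw_jh_j$, accumulated online.

---

For comparison, consider a heavyweight procedure that regresses $h$ on $z$ by SGD, reading the draws backwards:

$$W_m=0,\qquad W_{j-1}=W_j+\beta(h_j-W_jz_j)z_j^T,\quad j=m,\dots,1.\tag{5}$$

The following shows that Algorithm 1 applies these $d\times(d+1)$ matrices as control variates, although it never forms them.

**Proposition 1.** *For every sequence of draws, $\sum_jw_jh_j=\sum_j[h_j-W_j(z_j-e)]$.*

This is an adjoint identity, similar in spirit to the forward and backward views of van Hasselt & Sutton (2015). Since $W_j$ depends only on $a$ and the later draws, it is independent of draw $j$. The classical regret bound for (5) (Cesa-Bianchi et al., 1996) then becomes a variance bound.

**Proposition 2.** *Run Algorithm 1 independently for all $i$, and let $G=\frac1n\sum_iG_i+\nabla g(\theta)$. Then $\mathbf E[G]=\nabla F(\theta)$. At $\theta=\theta_*$, for every $B$,*

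$$\mathrm{Var}[G]\le V(m)\equiv\frac1{(1-2\beta)nm}\min\left\{\sigma_c^2,\ \sigma_B^2+\frac{D_B^2}{\beta m}\right\}.\tag{6}$$

*The same bound holds when the derivatives are replaced by any bounded scalar functions of the draws, with the constants defined from those functions.*

On the instances (3), with fixed $\beta$, the variance per draw is $O(1/d+d/m)$. The barrier of Theorem 1 thus disappears once $m$ is a large multiple of $d$.

To minimize $F$, we use $G$ as the anchor gradient in streaming SVRG (Frostig et al., 2015; Johnson & Zhang, 2013). The procedure is shown in Algorithm 2. Samples are processed one at a time, so it takes $O(d)$ memory and $O(d)$ time per draw.

---

**Algorithm 2** Calibrated sample-average gradient (CSAG).

1. **Input:** $\tilde\theta_0$, budget $T$, and $\beta\in(0,1/4]$.
2. $\eta\leftarrow\beta^4/(8L)$; $N\leftarrow\lceil32\kappa/\beta^8\rceil$; $K\leftarrow\lfloor\beta T/(3(n+N))\rfloor$; $m\leftarrow(1-3\beta)T/n$.
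3. **for** $j=1,\dots,K$ **do**
   - compute $G$ at $\tilde\theta_{j-1}$ with batch size $m_j=\lceil\max\{N/n,\beta^{K-j}m\}\rceil$
   - $\theta_0\leftarrow\tilde\theta_{j-1}$
   - for $t=1,\dots,N$, draw a uniform index $i$ and a perturbation $\hat x_i$, and set
     $\theta_t\leftarrow\theta_{t-1}-\eta[\nabla f_i(\theta_{t-1};\hat x_i)-\nabla f_i(\tilde\theta_{j-1};\hat x_i)+G]$
   - $\tilde\theta_j\leftarrow\frac1N\sum_{t=0}^{N-1}\theta_t$
4. **Output:** $\tilde\theta_K$.

---

### 3.3 Convergence Analysis

**Theorem 2.** *Under Assumption 1, if $K\ge1$, CSAG uses at most $T$ draws. For every $B$,*

$$\sqrt{\mathbf E[\Delta(\tilde\theta_K)]}\le8^{-K}\sqrt{\Delta(\tilde\theta_0)}+\frac1{(1-3\beta)^3}\sqrt{\frac1{2\mu T}\min\left\{\sigma_c^2,\ \sigma_B^2+\frac{nD_B^2}{\beta T}\right\}}.$$

The algorithm does not need to know $B$ or any variance constant. Fixing $\beta$ gives the following.

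**Corollary 1.** *For every $B$, CSAG reaches expected error $\epsilon$ with a number of draws of order*

$$(n+\kappa)\log\left(2+\frac{\Delta(\tilde\theta_0)}\epsilon\right)+\min\left\{\frac{\sigma_c^2}{\mu\epsilon},\ \frac{\sigma_B^2}{\mu\epsilon}+D_B\sqrt{\frac n{\mu\epsilon}}\right\}.$$

When $\sigma_B=0$, the rate improves from $1/T$ to $1/T^2$. On the instances (3), started from the point in Theorem 1, the error is $O(1/(dT))$ once $T$ exceeds a constant times $nd^2+n\log n$. This is a factor of order $d$ below the bound in Theorem 1(ii).

### 3.4 Optimality

The next Theorem shows that each part of the variance term is necessary. The algorithm may be biased, choose samples adaptively, and use unlimited memory and computation.

**Theorem 3.** *Let $T\ge n$, $\mu>0$ and $0\le2\sigma\le\bar\sigma\le D$. Consider any algorithm that knows $g$, the losses and the means, and returns $\hat\theta$ after $T$ draws. There are an instance with $\kappa=2$ and $R=\delta=\sqrt2$, and matrices $B$, such that $\sigma_B\le\sigma$, $\sigma_c\le\bar\sigma$, $D_B\le D$, and*

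$$\mathbf E[\Delta(\hat\theta)]\ge\max\left\{\frac{\sigma^2}{2\mu(1+\sqrt T)^2},\ \frac1{576\mu T}\min\left\{\bar\sigma^2,\frac{nD^2}T\right\}\right\}.$$

Hence, once the exponentially decaying term in Theorem 2 is negligible, the minimax error over this class, with unrestricted dimension, is

$$\Theta\left(\frac1{\mu T}\min\left\{\bar\sigma^2,\ \sigma^2+\frac{nD^2}T\right\}\right).$$

Up to $T\approx nD^2/\bar\sigma^2$, no algorithm improves on the variance term of S-SAGA by more than a constant factor. Beyond that point, CSAG obtains the largest possible improvement. Letting $T\to\infty$ and then $\beta\to0$ shows that the leading constant $\sigma^2/(2\mu)$ is exact. Table 1 summarizes the comparison.

**Table 1.** Variance constants, up to numerical factors, and extra space for problem (1).

| | variance constant | space |
|---|---|---|
| S-MISO | $\sigma_m^2$ | $O(nd)$ |
| Kulunchakov & Mairal | $\sigma_m^2$ | $O(n+d)$ |
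| SSAG | $\sigma_a^2$ | $O(d)$ |
| S-SAGA | $\sigma_c^2$ | $O(n+d)$ |
| CSAG | $\min\{\sigma_c^2,\ \inf_B(\sigma_B^2+nD_B^2/T)\}$ | $O(d)$ |

**Remark 1.** The lower bounds concern methods that use only the means, and allow the noise distribution to vary with the sample. They do not apply to methods that exploit a fully specified noise distribution. We do not claim that the $(n+\kappa)$ term is optimal. Unlike SSAG, CSAG evaluates two derivatives per draw in its inner loop, and its numerical constants are chosen for the proof.

## 4 Examples

We report no experiments. Instead, we consider the two applications in Zheng & Kwok (2018) analytically.

### 4.1 Regression with Dropout

With dropout probability $p$, each feature is independently set to zero with probability $p$, and is otherwise divided by $1-p$. The following shows that the gain from matrices is not specific to (3).

**Proposition 3.** *(i) For the squared loss and every data set, $\min_B\sigma_B^2\le\frac p2\sigma_c^2$.*

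*(ii) For the logistic loss, fix the data and a strongly convex $g$, and let $\theta^\circ$ be the minimizer without dropout. If $\bar x_{il}\theta^\circ_l\ne0$ for some $i,l$, then $\min_B\sigma_B^2=O(p)\,\sigma_c^2$ as $p\to0$.*

At $p=0.3$, the default dropout probability in their experiments, the ratio in (i) is at most $0.15$.

### 4.2 AUC Maximization with Dropout

With $n^+$ positive and $n^-$ negative samples, S-SAGA would store $n^+n^-$ scalars, and so Zheng and Kwok use SSAG. The problem is an instance of (1) with $n=1$. The vector $\hat x$ is the difference between a perturbed random positive sample and a perturbed random negative sample, and its mean is the difference of the class means. Theorem 2 therefore applies with $O(d)$ memory and no dependence on the number of pairs. For large $T$, it replaces $\sigma_a^2$ by the variance of the best matrix control variate.

## 5 Conclusion

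In this paper, we studied how much variance can be removed using the means of the perturbed samples. Among unbiased estimators with $o(nd^2)$ memory and $o(d)$ repeated perturbations, the scalar control variates of SSAG and S-SAGA are essentially optimal in the worst case. With more repetitions, online reweighting competes with every matrix control variate in $O(d)$ memory, and attains the minimax variance term.

## A Proofs

### A.1 Proof of Theorem 1

Call a distribution *admissible* if it is finitely supported in the ball of radius $R$ and has mean zero. The first lemma uses the polarization argument of Halmos (1946). It is close to Hoeffding's (1977) description of unbiased estimators of zero.

**Lemma 1.** *Let $\Psi$ be a vector-valued function of a table $(x_{ij})_{i\le n,j\le m}$, symmetric within each row. Suppose that $\mathbf E\Psi=0$ whenever the entries are independent and those in row $i$ share an admissible law $P_i$. Then averaging all entries but one over arbitrary independent admissible laws gives a linear function of the remaining entry.*

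*Proof.* Let $\nu_{ij}$ be admissible, and integrate $\Psi$ against $\bigotimes_i(\sum_j\lambda_{ij}\nu_{ij})^{\otimes m}$. The result is a polynomial in $\lambda$, homogeneous in each row. It vanishes for all positive $\lambda$, and hence identically. By symmetry, the coefficient of $\prod_{ij}\lambda_{ij}$ is $(m!)^n$ times the mean of $\Psi$ under $\bigotimes_{ij}\nu_{ij}$. This mean is therefore zero.

The partial average $f$ thus has mean zero under every admissible law. In particular, $f(-x)=-f(x)$. Write $x=\sum_lc_lRe_l$ in the standard basis. Masses proportional to $1$ at $x$ and to $|c_l|$ at $-\mathrm{sign}(c_l)Re_l$ form an admissible law. Hence $f(x)=\sum_lc_lf(Re_l)$. ∎

**Lemma 2.** *Let $Q=(Q_1,\dots,Q_n)$ be independent Haar orthogonal $k'\times k'$ matrices, viewed as one vector. Let $\Pi_s$, $s\in\{0,1\}^S$, be fixed orthogonal projections of rank at most $S+1$, where $S\ge1$. Then $\mathbf E\max_s\|\Pi_sQ\|^2\le17S/k'$.*

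*Proof.* Write a standard Gaussian matrix in polar form $Y_i=Q_iH_i$. The factors are independent, $Q_i$ is Haar, and $\mathbf E[H_i]=cI$. We have $\mathbf E\,\mathrm{tr}H_i^2=k'^2$ and $\mathbf E\,\mathrm{tr}H_i^4=k'^2(2k'+1)\le3k'^3$. Hölder's inequality gives

$$(k'c)^2\ge\frac{(\mathbf E\,\mathrm{tr}H_i^2)^3}{\mathbf E\,\mathrm{tr}H_i^4}\ge\frac{k'^3}3.$$

Since $\mathbf E[Y\mid Q]=cQ$, two applications of Jensen's inequality give

$$\mathbf E\max_s\|\Pi_sQ\|^2\le\frac3{k'}\cdot4\ln\sum_s\mathbf E\exp\left(\frac{\|\Pi_sY\|^2}4\right)\le\frac{12\ln2}{k'}\left(S+\frac{S+1}2\right)\le\frac{17S}{k'}.\qquad∎$$

*Proof of Theorem 1.* **Step 1: Reduction to a matrix control variate.** Fix $O$ and a state. Generate an $n\times m$ table of independent draws $\hat x_{ij}$ from (3), using variables $(\tau_{ij},\tau'_{ij},q_{ij})$. The estimator reads each row in an independent uniformly random order. Let $I_{ij}$ indicate that entry $(i,j)$ is read. These indicators are independent of the table, and $\mathbf E[I_{ij}]=b/(nm)$.

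Let $\bar v$ be the average of $v$ over the index list and reading orders, with the table fixed. For all zero-mean noise distributions,

$$\nabla F(\theta)=\frac1n\sum_i\mathbf E[\hat x_i\hat x_i^T]\theta+\nabla g(\theta).$$

By unbiasedness, Lemma 1 applies to

$$\Psi=\sum_{ij}\hat x_{ij}\hat x_{ij}^T\theta-nm(\bar v-\nabla g(\theta)).$$

Conditionally on $\mathbf q=(q_{ij})$, the entries are independent, and each is uniform on four points with mean zero. Consequently,

$$\mathbf E[v\mid\mathbf q,\tau_{ij},\tau_{ij}']=\frac{\hat x_{ij}\hat x_{ij}^T\theta-M_{ij}\hat x_{ij}}{nm}+C_{ij},\tag{7}$$

where $C_{ij}$ does not depend on the two signs. The matrix $M_{ij}$ is affine in $\rho$. Apart from the state, it depends only on the pairs $(q_{i'j'},O_{i'}q_{i'j'})$ of the *other* entries.

**Step 2: A variance bound.** We may assume that the variance is finite. Given $\mathbf q$, the variables $I_{ij}\tau_{ij}$ and $I_{ij}\tau'_{ij}$ are orthogonal, with mean zero and second moment $b/(nm)$. Since $v$ does not depend on unread entries, $\mathbf E[vI_{ij}\tau_{ij}\mid\mathbf q]=\mathbf E[v\tau_{ij}\mid\mathbf q]$, and likewise for $\tau_{ij}'$. Bessel's inequality gives

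$$\mathbf E[\|v-\nabla F(\theta)\|^2\mid\mathbf q]\ge\frac{nm}b\sum_{ij}\left(\|\mathbf E[v\tau_{ij}\mid\mathbf q]\|^2+\|\mathbf E[v\tau'_{ij}\mid\mathbf q]\|^2\right).$$

Write $\alpha=\alpha(\theta)$, and let superscripts denote matrix blocks. By (3) and (7), block 2 of the first expectation and block 1 of the second are, respectively,

$$\frac{(\alpha O_i-M_{ij}^{21})q_{ij}}{\sqrt2\,nm}\qquad\text{and}\qquad\frac{(\alpha O_i^T-M_{ij}^{12})O_iq_{ij}}{\sqrt2\,nm}.$$

The vector $q_{ij}$ is independent of $M_{ij}$ and has covariance $I/k$. Hence,

$$\mathbf E\|v-\nabla F(\theta)\|^2\ge\frac1{bnk}\cdot\frac1{2m}\sum_j\mathbf E_{\mathbf q}\left[\sum_i\|\alpha O_i-M_{ij}^{21}\|_F^2+\sum_i\|\alpha O_i-(M_{ij}^{12})^T\|_F^2\right].\tag{8}$$

**Step 3: The matrices cannot approximate $O$.** Let the $O_i$'s be independent and Haar, and let $\mathcal D$ consist of all pairs $(q_{ij},O_iq_{ij})$. Each of the $2m$ inner sums in (8) has the form $\sum_i\|\alpha O_i-N_i\|_F^2$, where $(N_i)$ is determined by $(s,\rho,\mathcal D)$ and is affine in $\rho$.

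Put $k'=k-m$. Let $U_i$ and $U_i'$ be $k\times k'$ orthonormal bases of the orthogonal complements of $\{q_{ij}\}_j$ and $\{O_iq_{ij}\}_j$, chosen as functions of $\mathcal D$. By Haar invariance, the matrices $Q_i=U_i'^TO_iU_i$ are independent and Haar given $\mathcal D$.

For fixed $s$ and $\mathcal D$, as $\rho$ varies, the tuple $(U_i'^TN_iU_i)_i$ stays in a subspace of dimension at most $S+1$. Let $\Pi_s$ project onto this subspace. Then

$$\sum_i\|\alpha O_i-N_i\|_F^2\ge\sum_i\|\alpha Q_i-U_i'^TN_iU_i\|_F^2\ge\alpha^2Z,\qquad Z\equiv nk'-\max_s\|\Pi_sQ\|^2.$$

The variable $Z$ is nonnegative and does not depend on the state. By Lemma 2, $\mathbf E[Z]\ge nk'-17S/k'$.

Let $\gamma(O)$ be the average of $\mathbf E_{\mathbf q}[Z]/(nk)$ over the $2m$ sums. As $k'\ge k/2$, we obtain

$$\mathbf E\|v-\nabla F(\theta)\|^2\ge\frac{\gamma(O)\alpha(\theta)^2}b\ \text{ in every state},\qquad\gamma(O)\ge0,\qquad\mathbf E_O[\gamma(O)]\ge\gamma.\tag{9}$$

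This proves (i).

**Step 4: Optimization error.** Assume $\gamma>0$, as otherwise (ii) is trivial. For fixed $O$, the errors $\xi_t=v_t-\nabla F(\theta_{t-1})$ are martingale differences. We have

$$v_t=\mu(\theta_{t-1}-\theta_0)+[\mu(\theta_0-\theta_*)+\xi_t].$$

By induction, there are deterministic scalars $c_{tj}$, not depending on $O$, such that

$$\theta_t-\theta_0=-\sum_{j\le t}c_{tj}(\theta_0-\theta_*+\xi_j/\mu).$$

The points $\theta_0$ and $\theta_*$ have the same first coordinate. Thus $\mathbf E[\alpha(\theta_t)]=1$, and so $\mathbf E[\alpha(\theta_t)^2]\ge1$ for every $O$.

Apply (9) at each iteration and average over $O$. With $C=\sum_jc_{Kj}$, the Cauchy–Schwarz inequality gives

$$\mathbf E\|\theta_K-\theta_*\|^2\ge(1-C)^2+\frac\gamma{\mu^2}\sum_j\frac{c_{Kj}^2}{b_j}\ge(1-C)^2+\frac{\gamma C^2}{\mu^2T}\ge\frac{\gamma}{\mu^2T+\gamma}.$$

Multiplying by $\mu/2$ and using $\gamma\le\mu^2$ proves the bound on average over $O$, and hence for some $O$. ∎

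### A.2 Proof of Proposition 1

Using (5) and $\beta z_j^Tr_{j-1}=1-w_j$,

$$\begin{aligned}W_jr_j-W_{j-1}r_{j-1}&=W_j(w_jz_j-e)-(1-w_j)(h_j-W_jz_j)\\&=W_j(z_j-e)-(1-w_j)h_j.\end{aligned}$$

The left side sums to $W_mr_m-W_0r_0=0$. ∎

### A.3 Proof of Proposition 2

Fix $i$ and drop its index. Let $u$ be the scalar evaluated at a draw, with mean $\bar a$ and independent copy $u'$.

Condition on $a$. Given the later draws, the term $h_j-W_j(z_j-e)$ has mean $\mathbf E[u\hat x]-a\bar x$. By Proposition 1, $G_i$ therefore has mean $\mathbf E[u\hat x]$. The centered terms are martingale differences in reverse time, so

$$\mathrm{Var}[G_i]\le\frac1{m^2}\sum_j\mathbf E\|\zeta_j\|^2,\qquad\zeta_j\equiv h_j-W_jz_j.$$

For a fixed matrix $W$, put $\zeta_j^*=h_j-Wz_j$. Since $\|z_j\|^2\le2$,

$$\begin{aligned}\|W_{j-1}-W\|_F^2-\|W_j-W\|_F^2&\le2\beta\zeta_j^T(\zeta_j^*-\zeta_j)+2\beta^2\|\zeta_j\|^2\\&\le-\beta\|\zeta_j\|^2+\frac{\beta\|\zeta_j^*\|^2}{1-2\beta}.\end{aligned}$$

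The second line uses $2\zeta^T\zeta^*\le(1-2\beta)\|\zeta\|^2+\|\zeta^*\|^2/(1-2\beta)$. Summing over $j$,

$$\mathrm{Var}[G_i]\le\frac{\mathbf E\|h_1-Wz_1\|^2}{(1-2\beta)m}+\frac{\|W\|_F^2}{\beta m^2}.\tag{10}$$

Let $X_1=\mathbf E[(u-\bar a)^2\|\hat x\|^2]$ and $X_2=\mathrm{Var}[u]\,\mathbf E\|\hat x\|^2$. Then $X_1+X_2=\mathbf E[(u-u')^2\|\hat x\|^2]$. As $a$ is independent of the main draws and has mean $\bar a$,

$$\mathbf E\|h_1-Wz_1\|^2=\mathbf E\|(u-\bar a)\hat x-Wz\|^2+\frac{X_2}{\lceil\beta m\rceil}.$$

With $W=0$, (10) is at most $(X_1+X_2)/((1-2\beta)m)$.

Next take $W=[c,\ \delta B_i]$, where $c=\mathbf E[(u-\bar a)\hat x]$ satisfies $\|c\|^2\le X_1$. Then (10) is at most

$$\frac1{1-2\beta}\left(\frac{\mathrm{Var}[(u-\bar a)\hat x-B_i\hat x]}m+\frac{X_1+X_2+\delta^2\|B_i\|_F^2}{\beta m^2}\right).$$

Summing either bound over the independent runs and dividing by $n^2$ gives (6). ∎

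### A.4 Proof of Theorem 2

Epoch $j$ uses at most

$$(1+\beta)nm_j+n+N\le(1+\beta)\beta^{K-j}nm+3(n+N)$$

draws. The total is at most $\frac{(1+\beta)(1-3\beta)}{1-\beta}T+\beta T\le T$.

**The inner loop.** Fix an epoch, and condition on its anchor $\tilde\theta$ and on $\xi=G-\nabla F(\tilde\theta)$. Let $\theta_\xi$ minimize $F(\theta)+\xi^T\theta$, and let $\Gamma(\theta)$ be the optimality gap of this function. The inner loop is exactly an SVRG epoch for it, and we follow the argument of Johnson & Zhang (2013).

Put $Y(\theta)=\nabla f_i(\theta;\hat x_i)-\nabla f_i(\theta_\xi;\hat x_i)$. Smoothness and convexity give $\mathbf E\|Y(\theta)\|^2\le2L\Gamma(\theta)$. The update direction is

$$Y(\theta_{t-1})-(Y(\tilde\theta)-\mathbf EY(\tilde\theta)).$$

Its conditional mean is $\nabla\Gamma(\theta_{t-1})$, and its conditional second moment is at most $4L[\Gamma(\theta_{t-1})+\Gamma(\tilde\theta)]$. Thus,

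$$\mathbf E\|\theta_t-\theta_\xi\|^2\le\mathbf E\|\theta_{t-1}-\theta_\xi\|^2-2\eta(1-2L\eta)\mathbf E\Gamma(\theta_{t-1})+4L\eta^2\Gamma(\tilde\theta).$$

Sum over $t$, and use $2L\eta\le1/2$, convexity, and $\|\tilde\theta-\theta_\xi\|^2\le2\Gamma(\tilde\theta)/\mu$. This gives

$$\mathbf E\Gamma(\tilde\theta_j)\le\left(\frac2{\mu\eta N}+4L\eta\right)\Gamma(\tilde\theta)\le\beta^4\Gamma(\tilde\theta).\tag{11}$$

Next, $\Delta(\theta)=\Gamma(\theta)-\xi^T(\theta-\theta_\xi)+\Delta(\theta_\xi)$. Strong convexity gives $\Delta(\theta_\xi)\le\|\xi\|^2/(2\mu)$ and $\|\theta-\theta_\xi\|^2\le2\Gamma(\theta)/\mu$. Hence

$$\sqrt{\Delta(\theta)}\le\sqrt{\Gamma(\theta)}+\|\xi\|/\sqrt{2\mu},$$

and by symmetry the same holds with $\Delta$ and $\Gamma$ exchanged. Let $E_j=\sqrt{\mathbf E\Delta(\tilde\theta_j)}$. Combining these inequalities with (11) by Minkowski's inequality,

$$E_j\le\beta^2E_{j-1}+(1+\beta^2)\sqrt{\mathbf E\|\xi\|^2/(2\mu)}.\tag{12}$$

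**The anchor error.** The weights in Algorithm 1 do not depend on the derivatives, so its output is linear in them. Split each derivative into its value at $\theta_*$ and the remainder $\tilde u_i=\phi_i'(\hat x_i^T\tilde\theta)-\phi_i'(\hat x_i^T\theta_*)$.

The first part has variance at most $V(m_j)$. For the second, smoothness and convexity of the $\phi_i$'s, together with convexity of $g$, give $\frac1n\sum_i\mathbf E[\tilde u_i^2]\le2\ell\Delta(\tilde\theta)$. Its constant $\sigma_c^2$ is therefore at most $4\ell R^2\Delta(\tilde\theta)$. By Proposition 2 and $nm_j\ge N$, its variance is at most $8L\Delta(\tilde\theta)/N\le\mu\beta^8\Delta(\tilde\theta)$. Thus

$$\sqrt{\mathbf E\|\xi\|^2/(2\mu)}\le\sqrt{V(m_j)/(2\mu)}+\beta^4E_{j-1},$$

and (12) becomes

$$E_j\le2\beta^2E_{j-1}+(1+\beta^2)\sqrt{V(m_j)/(2\mu)}.$$

Since $V(m_j)\le\beta^{-2(K-j)}V(m)$, unrolling gives

$$E_K\le(2\beta^2)^KE_0+\frac{1+\beta^2}{1-2\beta}\sqrt{\frac{V(m)}{2\mu}}.$$

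Finally, substitute $nm=(1-3\beta)T$ in (6), and use $2\beta^2\le1/8$ and $(1+\beta^2)(1-2\beta)^{-3/2}\le(1-3\beta)^{-2}$. ∎

### A.5 Proof of Theorem 3

Both constructions have $\hat x_i=(\tau,\chi_i)$, where $\tau$ is a uniform sign and $\|\chi_i\|=1$. For a parameter $c\ge0$, use the Huber loss and regularizer given by

$$\phi_i'(t)=\max\{-c,\min\{c,\mu t/2\}\},\qquad g(\theta)=\frac\mu2\left\|\theta-\frac{4c}\mu e\right\|^2.$$

Then $L=2\mu$. Let $\omega=\frac1n\sum_i\mathbf E[\tau\chi_i]$, and consider $\theta_*=\frac c\mu(3,-\omega)$. Since $\|\omega\|\le1$, we have $\tau\hat x_i^T\theta_*\ge2c/\mu$, and so $u_i=c\tau$. It follows that $\nabla F(\theta_*)=0$, and

$$\bar a_i=0,\qquad u_i\hat x_i=c(1,\tau\chi_i),\qquad\sigma_c^2=4c^2.$$

By strong convexity, any output $\hat\theta$ yields an estimate $\hat\omega$ with

$$\Delta(\hat\theta)\ge\frac{c^2}{2\mu}\|\hat\omega-\omega\|^2.\tag{13}$$

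**First bound.** For every $i$, let $\chi_i=\tau y$, where $y$ is an independent sign with unknown mean $\omega$. The known means are zero. With $c=\sigma$ and $B=0$, we have $\sigma_B\le\sigma$ and $D_B=\sigma_c=2\sigma$.

The draws amount to $T$ independent copies of $y$. The minimax squared error for a Bernoulli parameter from $T$ observations is $1/(4(1+\sqrt T)^2)$, and it equals the Bayes risk under a beta prior (Hodges & Lehmann, 1950). For the mean of a sign it is four times as large. The first bound follows from (13).

**Second bound.** Let $J=\lceil2T/n\rceil\le3T/n$. Index an orthonormal basis as $e_{i,j,\pm}$, with $i\le n$ and $j\le J$, and choose independent uniform hidden signs $\pi_{ij}$. To perturb sample $i$, draw $j$ and $\tau$ uniformly and independently, and set $\chi_i=e_{i,j,\tau\pi_{ij}}$. The means do not depend on $\pi$, and $\|\hat x_i-\bar x_i\|^2\le2$. Moreover,

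$$\omega=\frac1{2nJ}\sum_{ij}\pi_{ij}(e_{i,j,+}-e_{i,j,-}).$$

Let $B_i$ be diagonal, with entry $\pm c\pi_{ij}$ at coordinate $(i,j,\pm)$ and zeros elsewhere. Then $u_i\hat x_i-B_i\hat x_i=ce$. Hence $\sigma_B=0$ and $D_B^2=4c^2+4Jc^2\le8Jc^2$. All the constraints hold for

$$c^2=\tfrac1{24}\min\{\bar\sigma^2,nD^2/T\}.$$

After $T$ draws, at least $nJ/2$ pairs $(i,j)$ have not appeared, however the samples were chosen. Given the observations, their signs are still uniform. Each contributes $2/(2nJ)^2$ to the posterior variance of $\omega$. Thus $\mathbf E\|\hat\omega-\omega\|^2\ge1/(4nJ)\ge1/(12T)$ on average over $\pi$, and (13) gives the second bound for some $\pi$. ∎

### A.6 Proof of Proposition 3

(i) Fix a sample $x$, and write $\theta=\theta_*$. Its perturbation has coordinates $x_j(1+\xi_j)$, where the $\xi_j$'s are independent, with mean zero and variance $\nu=p/(1-p)$. Coordinate $j$ of $(u-\bar a)\hat x$ is

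$$x_j(1+\xi_j)\sum_lx_l\theta_l\xi_l.$$

Since $\xi_j$ takes two values, $\xi_j^2$ is affine in $\xi_j$. Up to a constant, a matrix control variate therefore leaves only $x_j\xi_j\sum_{l\ne j}x_l\theta_l\xi_l$. The total remaining variance is $\nu^2X$, where $X=\sum_{j\ne l}x_j^2x_l^2\theta_l^2$.

On the other hand, the cross terms in $\mathbf E[(u-u')^2\|\hat x\|^2]$ vanish by independence. Keeping the terms with $l\ne j$ shows that it is at least $2\nu(1+\nu)X$. The claim follows from $\nu/(1+\nu)=p$ by averaging over samples.

(ii) As $p\to0$, $\nabla F(\theta^\circ)\to0$, and so $\theta_*\to\theta^\circ$ by strong convexity. For each sample, the outcomes in which at most one nonzero feature is dropped are affinely independent. An affine function of $\hat x_i$, with coefficients that stay bounded as $p\to0$, therefore agrees with $u_i\hat x_i$ on all of them. The remaining outcomes have probability $O(p^2)$, so $\min_B\sigma_B^2=O(p^2)$.

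For the given $i$ and $l$, with probability $\Omega(p)$ one draw drops nothing while an independent draw drops only feature $l$. Since $\phi_i'$ is strictly increasing and $\bar x_{il}\theta_l^\circ\ne0$, the two derivatives then differ by an amount bounded away from zero. Hence $\sigma_c^2=\Omega(p)$. ∎
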